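# Learning Small ReLU Networks under Arbitrary Distributions: Five Units Are Easy, Six Encode Two Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single rectified linear unit (ReLU) can be learned in polynomial time under every input distribution. For larger networks, the known distribution-free guarantees are super-polynomial in the dimension or in the inverse accuracy. We determine how far polynomial-time learning extends before it meets the classical open problem of learning an intersection of two halfspaces. Consider one hidden layer with $p$ positive and $q$ negative output weights, where $p$ and $q$ are constants. If $\min\{p,q\}\le 2$, one linear system and one linear program learn the network from its real-valued outputs, with no assumption on the distribution or the weights. In particular, *every* one-hidden-layer network with at most five units is learnable in polynomial time. If $\min\{p,q\}\ge 3$, the problem is at least as hard as learning an intersection of two halfspaces. We classify all fully connected architectures of constant size in the same way, and learn those on the hard side in subexponential time. For bounded weights and $\min\{p,q\}\le2$, the guarantee survives independent additive label noise of unknown law, in time linear in the dimension and polynomial in the inverse accuracy.

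## 1 Introduction

Which neural networks can be learned efficiently when nothing is known about the input distribution? Under cryptographic assumptions, networks whose width grows with the dimension cannot [11]. At the other extreme, one ReLU can be fitted to exact labels by linear programming, and to noisy labels by a perceptron-type rule [18]. The question therefore concerns networks of constant size.

Two units already pose a difficulty. Finding a two-unit network that fits a realizable sample is NP-hard [4, 17]. This does not rule out an *improper* learner, whose predictor may have any form. To our knowledge, however, no polynomial-time improper learner has been published for two or more units.

The signs of the output weights decide how far one can go. Positive units alone form a convex function. Units of opposite signs can cancel and create flat steps, on which the label reveals only a sign pattern. Learning from sign patterns is notoriously difficult. Whether an intersection of two halfspaces is learnable in polynomial time has been open since about 1990 [5], and the first subexponential algorithm is very recent [2].

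We show that two units of the minority sign never create this difficulty, however many other units there are, whereas three do. Our contributions are:

- **c1)** A polynomial-time, distribution-free learner for constant-width one-hidden-layer networks with at most two units of the minority sign, and hence for all widths up to five.
- **c2)** A matching reduction. Every other sign pattern is at least as hard as an intersection of two halfspaces. So is every fully connected architecture, unless it has a single hidden layer of width at most five or a first layer of width one.
- **c3)** A noise-tolerant version of c1) for bounded weights, which replaces the previous exponential dependence on the inverse accuracy by a polynomial one.

The hardness in c2) is a reduction. We do not prove that two halfspaces are hard to learn. The algebraic threshold behind the classification (Theorem 1) is unconditional.

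Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 gives the algorithm and the classification. Section 5 treats noisy labels, and Section 6 concludes. Proofs are in the Appendix.

*Notation:* We write $\sigma(t):=\max\{0,t\}$. The Euclidean norm is $\|\cdot\|$, the $r$-th tensor power of $x$ is $x^{\otimes r}$, and $\mathbb 1\{\cdot\}$ is an indicator. The degree of a polynomial is its total degree. Throughout, $\varepsilon,\delta\in(0,1/2]$.

## 2 Related Work

Without norm bounds, a network with $k$ units can be fitted by enumerating activation patterns, in time exponential in the dimension $d$ [3]. With bounded inputs and weights, kernel methods learn it in time $2^{O(\sqrt k/\varepsilon)}\mathrm{poly}(d)$, even agnostically [16]. In the realizable case, proper training takes time $2^{\tilde O(k^3/\varepsilon)}\mathrm{poly}(d)$, and Gap-ETH excludes $2^{o(1/\varepsilon)}\mathrm{poly}(d)$ for every $k\ge2$ [17]. A related question about efficient improper learners for $k>1$ is posed in the online model in [15].

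More is known for Gaussian inputs. There, constant width is tractable [10, 13]. So is arbitrary width, if the output weights are all positive [12] or only a constant number are negative [30]. These results do not apply to arbitrary distributions.

Boolean functions of $r$ halfspaces are learnable in time $2^{\sqrt d(\log d)^{O(r)}}$ [2]; see also [29] for intersections of two. With small weights or a margin, quasi-polynomial algorithms exist [19, 20], and polynomial time is known for two margin halfspaces under a distributional assumption [14]. An intersection of two majorities is not the sign of a polynomial of bounded degree [22, 25], and its dimension complexity is super-polynomial [8].

Our proofs use several known ideas.

- Fitting a polynomial that vanishes on a union of hyperplanes is the basis of generalized principal component analysis [26].
- Multiplying affine functions to represent a parity of halfspaces is classical; see [19].
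- Changing only the gates of positive units cannot increase a network's output [27, Lemma 1]. We need this inequality together with its equality case.
- An odd labeling of four sign patterns is a standard obstruction to polynomial separation in real algebraic geometry [1]. Our main step shows that it cannot occur with two negative units.
- The noisy learner combines perceptron and projected-gradient arguments [23, 28] with unbiased estimation of nonlinear updates, as in [9].

## 3 Problem Formulation

Let $\mathcal N_{p,q}$ be the class of functions
$$f(x)=\ell_0(x)+\sum_{j=1}^{p}\sigma(\ell_j(x))-\sum_{j=p+1}^{k}\sigma(\ell_j(x)),\qquad k:=p+q,\tag{1}$$
where each $\ell_j:\mathbb R^d\to\mathbb R$ is affine. The magnitudes of the output weights are absorbed into the $\ell_j$. Because of the term $\ell_0$, leaky ReLU and absolute-value activations are covered too. Equivalently, $f=F_{p,q}(\ell_0,\dots,\ell_k)$ with
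$$F_{p,q}(z):=z_0+\sum_{j=1}^p\sigma(z_j)-\sum_{j=p+1}^k\sigma(z_j).$$

We consider two more families. The class $\mathcal F(k_1,\dots,k_L)$ consists of fully connected ReLU networks with hidden widths $k_1,\dots,k_L$, biases, and one affine output. The class $\mathcal M_{p,q}$ consists of a maximum of $p$ affine functions minus a maximum of $q$ affine functions. All these size parameters are constants.

Until Section 5, the target $f$ has rational weights. The learner receives independent examples $(x,f(x))$, with $x$ drawn from an unknown distribution $\mathcal D$ on $\mathbb Q^d$. A class is *learnable in polynomial time* if some algorithm returns, with probability at least $1-\delta$, a predictor $h$ such that
$$\mathbb P_{x\sim\mathcal D}\big(h(x)\ne f(x)\big)\le\varepsilon .\tag{2}$$
Training and evaluation must take time polynomial in $d$, $1/\varepsilon$, $\log(1/\delta)$ and the bit length of the examples. Note that (2) asks for the exact output on most inputs.

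Two properties of a function will govern its learnability. We say that $f$ *has $N$ pieces* if there are affine functions $\lambda_1,\dots,\lambda_N$ with $f(x)\in\{\lambda_1(x),\dots,\lambda_N(x)\}$ for all $x$. Any network with $k$ units has $2^k$ pieces, one per activation pattern.

**Definition 1.** A *comparison* for $f$ is a triple $\xi=(x,u,v)$ with $u<v$ and $f(x)\in\{u,v\}$. Its label $\chi(\xi)$ is $+1$ if $f(x)=v$, and $-1$ otherwise. The *comparison degree* of $f$ is the least $D$ with the following property: for every finite set of comparisons, some real polynomial $P$ of degree at most $D$ satisfies $\chi(\xi)P(\xi)>0$ on that set.

An affine substitution for $x$ cannot increase the comparison degree. Negating $f$ preserves it, through the map $(x,u,v)\mapsto(x,-v,-u)$.

## 4 Main Results

### 4.1 Algorithm

The learner first finds a short list that contains the output, and then learns to choose from that list.

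> **Algorithm 1** (Listing and comparing)
>
> **Input:** integers $N,D$, and independent samples $\mathcal S_1,\mathcal S_2$ of size $n$.
>
> 1. Solve a linear system for a rational polynomial $Q(x,t)=t^N+\sum_{r<N}t^rQ_r(x)$, with $\deg Q_r\le N-r$, that vanishes on $\mathcal S_1$. Let $\mathcal L(x)$ be the set of rational roots of $Q(x,\cdot)$.
> 2. For each $(x,y)\in\mathcal S_2$ with $y\in\mathcal L(x)$, and each $c\in\mathcal L(x)\setminus\{y\}$, form the comparison $(x,\min\{y,c\},\max\{y,c\})$. Solve a linear program for a polynomial $P$ of degree at most $D$ with $\chi P\ge1$ on these comparisons.
> 3. For $u<v$, say that $v$ *beats* $u$ at $x$ if $P(x,u,v)>0$, and that $u$ beats $v$ otherwise.
>
> **Output:** $h(x):=$ the element of $\mathcal L(x)$ that beats all the others, or $0$ if there is none.

**Proposition 1.** *Suppose that $f$ has $N$ pieces and comparison degree at most $D$, and put $M:=(d+3)^{\max\{N,D\}}$. Then Algorithm 1 achieves (2) with probability at least $1-\delta$ for some*
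$$n=O\!\left(\frac{M\log(2N)\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\right).$$
*For fixed $N$ and $D$, it runs in polynomial time.*

The proof is in Appendix A.

*Remark 1.* The polynomial $Q$ need not factor into the pieces of $f$. On Boolean or sparse inputs many polynomials vanish on the data, and any one of the required form will do.

*Remark 2.* The learner never recovers the weights, which would be NP-hard [17]. As with $k$-term DNF formulas [24], changing the representation removes the obstacle.

### 4.2 Analysis

It remains to decide when the comparison degree is finite. This is the central result of the paper.

**Theorem 1 (Threshold).** *The function $F_{p,q}$ has finite comparison degree if and only if $\min\{p,q\}\le2$. In that case the degree is at most $2^{k+2}+2k+3$, where $k=p+q$.*

The bound involves no margin, weight norm or accuracy parameter. It leads to the following guarantee.

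**Theorem 2 (Polynomial-time learning).** *Algorithm 1 learns each of the following classes in polynomial time under every distribution:*

1. *$\mathcal N_{p,q}$ and $\mathcal M_{p,q}$ with $\min\{p,q\}\le2$;*
2. *$\mathcal F(k)$ with $k\le5$;*
3. *$\mathcal F(1,k_2,\dots,k_L)$.*

*For $\mathcal N_{p,q}$ it uses $(d+3)^{O(2^k)}\varepsilon^{-1}\log(1/(\varepsilon\delta))$ examples.*

We outline the argument here and give the details in Appendices B–D. Group the comparisons into *types*, according to which pieces equal $u$, which pieces equal $v$, and which units have zero input. Polynomials that work for individual types can be merged into one, so it suffices to treat a single type.

Within a type, the gates of the negative units determine the label and all other gates. With two negative units there are thus at most four gate patterns. A signed product of at most three unit inputs fits their labels, unless the patterns form an affine plane over $\mathbb F_2$ and the labels split three to one.

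In that last case, consider the alternating sum of the four pieces. The labels force it to equal $v-u$ throughout the type, or $u-v$ throughout the type. The gates force it to be nonnegative on two patterns and nonpositive on the other two. So the case cannot occur.

### 4.3 Lower bound

Within the three families, Theorem 2 cannot be extended without solving the two-halfspace problem.

**Theorem 3 (Lower bound).** *Suppose that any one of the following classes is learnable in polynomial time:*

1. *$\mathcal N_{p,q}$ or $\mathcal M_{p,q}$ with $\min\{p,q\}\ge3$;*
2. *$\mathcal F(k)$ with $k\ge6$;*
3. *$\mathcal F(k_1,\dots,k_L)$ with $L\ge2$ and $k_1\ge2$.*

*Then intersections of two halfspaces are PAC learnable under every distribution on points of bit length at most $B$, in time $\mathrm{poly}(d,B,1/\varepsilon,\log(1/\delta))$.*

The proof is in Appendix D. The lists in Theorems 2 and 3 are complementary. Hence, if two halfspaces are not learnable in polynomial time, Theorem 2 names exactly the learnable classes in all three families.

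Richer features would not help Algorithm 1 at six units. Representing all intersections of two majorities by halfspaces requires $d^{\Omega(\log d)}$ features [8], and our reduction turns these functions into comparisons with $(u,v)=(0,1)$.

Conversely, halfspaces are the only obstacle on the hard side.

**Theorem 4 (All networks of constant size).** *Fix $k$. Learning feedforward networks with $k$ ReLUs and arbitrary wiring reduces in polynomial time to PAC learning Boolean functions of $(k+1)2^k$ halfspaces in $\mathbb R^{d+1}$. Consequently:*

1. *such networks can be learned with running time whose dependence on $d$ is $2^{\sqrt d\,(\log d)^{O_k(1)}}$;*
2. *ReLU networks of every constant size are learnable in polynomial time if and only if Boolean functions of every constant number of halfspaces are.*

The proof is in Appendix E.

## 5 Noisy Labels

Algorithm 1 tests exact equalities, but the tractability does not depend on exact labels. Let $\mathcal D$ be any distribution on the unit ball of $\mathbb R^d$. Write $\ell_j(x)=w_j^\top x$ in (1), with biases carried by a constant coordinate. The learner now observes
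$$y=f(x)+\zeta,$$
where $\zeta$ has mean zero and is independent of $x$. The law of $\zeta$ is unknown.

**Theorem 5 (Noise tolerance).** *For every $k$ there is a constant $C_k$ with the following property. Let $f\in\mathcal N_{p,q}$, where $p+q=k$ and $\min\{p,q\}\le2$, and put $N:=2^k$. Suppose that*
$$\sum_{j=0}^k\|w_j\|\le R\qquad\text{and}\qquad \mathbb E|\zeta|^{4N}\le R^{4N}.$$
*Then an algorithm given $k$, $R$ and $\varepsilon$ uses $\varepsilon^{-C_k}$ examples and $d\,\varepsilon^{-C_k}$ real arithmetic operations, including square roots, and returns $h$ with*
$$\mathbb E\big[(h(x)-f(x))^2\big]\le\varepsilon R^2 .$$
*The expectation is over the training run and a fresh $x\sim\mathcal D$.*

The proof is in Appendix F. Compactness and semialgebraic geometry turn Theorem 1 into an inverse-polynomial margin. On a short list, interpolation makes the perceptron update a polynomial in the clean label. Such a polynomial can be estimated from the noisy label.

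Theorem 5 covers Gaussian, bounded and zero noise. For these noise models it improves the dependence on $1/\varepsilon$ in [16, 17] from exponential to polynomial.

The threshold is the same as before. If unit-norm inputs lie at distance at least $\gamma$ from two hyperplanes through the origin, the six-unit network of Appendix D has $R=O(\gamma^{-2})$ on the features $(1,x,x^{\otimes2})/\sqrt3$. Theorem 5 for $\mathcal N_{3,3}$ would therefore learn an intersection of two margin halfspaces in time $\mathrm{poly}(d,1/\gamma,1/\varepsilon)$. That problem is also open [14].

## 6 Conclusions

One-hidden-layer ReLU networks of constant width are learnable in polynomial time under every distribution when at most two units have the minority sign. With three units of each sign, they contain the intersection of two halfspaces. For fully connected networks, this places the boundary between five and six units in one hidden layer. In deeper networks it lies between first-layer widths one and two.

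The exponents are large: $O(2^k)$ in Theorem 2, and not explicit in Theorem 5. Whether they can be made polynomial in $k$ is open. We also do not know whether a learner for two halfspaces would suffice for all networks of constant size.

## Appendix

### A. Proof of Proposition 1

The system in Step 1 has the solution $\prod_{i=1}^N(t-\lambda_i(x))$. The program in Step 2 is feasible by Definition 1, after rescaling. Both have rational data and at most $M$ unknowns, so rational solutions can be found in polynomial time. Since $Q(x,\cdot)$ is monic, $|\mathcal L(x)|\le N$ for every $x$. Its rational roots can be computed in polynomial time [21].

Define
$$\mathcal E_Q:=\{x: Q(x,f(x))\ne0\}.$$
With $Q$ fixed, let $\mathcal E'_P$ be the set of $x$ such that $f(x)\in\mathcal L(x)$ but $f(x)$ fails to beat some other element of $\mathcal L(x)$. Outside $\mathcal E_Q\cup\mathcal E'_P$ we have $h(x)=f(x)$.

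On $m\ge M$ points, membership in either kind of set is determined by the signs of at most $Nm$ affine functions of at most $M$ coefficients. Such functions have at most $(2eNm/M)^M$ sign patterns, counting zeros. Both families therefore have VC dimension $O(M\log(2N))$.

For a family of VC dimension $V$, a sample of size $O((V\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ meets every member of probability above $\varepsilon/2$, with probability at least $1-\delta/2$ [6]. Now $\mathcal S_1$ avoids $\mathcal E_Q$. The sample $\mathcal S_2$, which is independent of $Q$, avoids $\mathcal E'_P$. A union bound finishes the proof. ∎

### B. Proof of Theorem 1 for $\min\{p,q\}\le2$

The first lemma reduces the problem to one type.

**Lemma 1.** *Let $g_1,\dots,g_m$ be affine functions of a comparison, and define its type by $T(\xi):=\{i:g_i(\xi)=0\}$. Suppose that for each type $T$ there is a polynomial $P_T$ of degree at most $D_0$ with $\chi P_T>0$ on all comparisons of type $T$. Then the comparison degree is at most $2m+D_0$.*

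*Proof.* For $\kappa>0$, sum over the types that occur to form
$$P:=\sum_T\kappa^{|T|}\,P_T\prod_{i\notin T}g_i^2 .$$
At a comparison $\xi$, the term indexed by $T$ vanishes unless $T\supseteq T(\xi)$. The term with $T=T(\xi)$ is nonzero and has sign $\chi(\xi)$. Every other surviving term carries a higher power of $\kappa$. Hence $\chi(\xi)P(\xi)>0$ for all small $\kappa$, and one $\kappa$ serves any finite set. ∎

By negation we may assume $q\le2$. Write $F=F_{p,q}$. For $s\in\{\pm1\}^k$, put
$$\lambda_s(z):=z_0+\sum_{j=1}^p\frac{1+s_j}{2}z_j-\sum_{j=p+1}^k\frac{1+s_j}{2}z_j .$$
The *pattern* of $z$ is the vector $s$ with $s_j=+1$ if $z_j\ge0$ and $s_j=-1$ otherwise. For this $s$ we have $F(z)=\lambda_s(z)$. If $s'$ agrees with $s$ on all negative units, then
$$F(z)-\lambda_{s'}(z)=\sum_{j:\,s'_j\ne s_j}|z_j|\ \ge\ 0.\tag{3}$$
This is the inequality of [27, Lemma 1] with its slack written out.

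We apply Lemma 1 to the $m=2^{k+1}+k$ functions
$$\lambda_s(z)-u,\qquad \lambda_s(z)-v,\qquad z_j\qquad\big(s\in\{\pm1\}^k,\ 1\le j\le k\big).$$
It suffices to find $P_T$ of degree at most three for a fixed type $T$. All comparisons below have this type.

Suppose that some comparison has pattern $s'$ and label $\chi'$. Then $\lambda_{s'}-v$ vanishes at it if $\chi'=+1$, and $\lambda_{s'}-u$ vanishes at it if $\chi'=-1$. The same function vanishes on the whole type. Thus *every* comparison $(z,u,v)$ of the type satisfies
$$\lambda_{s'}(z)=\frac{u+v}{2}+\chi'\,\frac{v-u}{2}.\tag{4}$$

**Step 1: the negative gates determine the label and the pattern.** Let $\xi=(z,u,v)$ and $\xi'=(z',u',v')$ have patterns $s$ and $s'$ that agree on the negative units. If $\chi(\xi')=+1$, then (3) and (4) give $F(z)\ge\lambda_{s'}(z)=v$, so $\chi(\xi)=+1$. By symmetry the two labels are equal.

Now (4) gives $\lambda_{s'}(z)=F(z)$. If $s_j\ne s'_j$ for some $j$, then (3) forces $z_j=0$. The common type then forces $z'_j=0$, so $s_j=s'_j=+1$, a contradiction. Hence $s=s'$.

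The type therefore contains $r\le2^q\le4$ patterns, each with a single label.

**Step 2: independent patterns.** Identify $\{\pm1\}^k$ with $\mathbb F_2^k$, and suppose that the $r$ patterns are affinely independent. This always holds if $r\le3$.

The differences from one fixed pattern form a matrix of rank $r-1$. Choose $r-1$ independent columns. Every labeling of the patterns is an affine function over $\mathbb F_2$ of these coordinates. In multiplicative notation, $\chi=\pm\prod_{j\in J}s_j$ with $|J|\le3$.

Each chosen coordinate takes both signs on the type, so $z_j$ vanishes nowhere on the type. Thus $P_T=\pm\prod_{j\in J}z_j$ works.

**Step 3: four dependent patterns.** In the remaining case $q=2$, $r=4$, and the coordinatewise product of the four patterns is the all-ones vector. Index the patterns $s^{ab}$ and their labels $\chi^{ab}$ by the signs $(a,b)\in\{\pm1\}^2$ of the two negative units.

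Every signed monomial in $s$ has product $+1$ over the four patterns. If $\prod_{a,b}\chi^{ab}=+1$, the monomial that Step 2 fits to three patterns also fits the fourth, and we are done.

Suppose instead that $\prod_{a,b}\chi^{ab}=-1$. Consider the linear function
$$G(z):=\sum_{a,b}ab\,\lambda_{s^{ab}}(z).$$
By (4), on the whole type,
$$G(z)=\frac{v-u}{2}\sum_{a,b}ab\,\chi^{ab}.$$
The four signs $ab\,\chi^{ab}$ have product $-1$, so their sum is $2$ or $-2$. Since $v>u$, the function $G$ has one strict sign throughout the type.

On the other hand, for each $j$ the function $(a,b)\mapsto s_j^{ab}$ has product $+1$. It is therefore one of $\pm1,\pm a,\pm b,\pm ab$. Let $E$ be the set of $j$ for which it equals $e_j\,ab$ with $e_j\in\{\pm1\}$. The two negative units give the functions $a$ and $b$, so $E$ contains only positive units. All other terms cancel in $G$, which leaves
$$G(z)=2\sum_{j\in E}e_jz_j .$$
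At a comparison with pattern $s^{ab}$, it follows that
$$ab\,G(z)=2\sum_{j\in E}|z_j|\ge0.$$
So $G\ge0$ on pattern $s^{++}$ and $G\le0$ on pattern $s^{+-}$. This contradicts the strict sign, and the case does not occur.

Lemma 1 now gives degree at most $2(2^{k+1}+k)+3$. ∎

### C. Proof of Theorem 2

By Proposition 1, it suffices to bound the number of pieces and the comparison degree by constants. For $\mathcal N_{p,q}$ this is Appendix B. A network in $\mathcal F(k)$ with $k\le5$ has $\min\{p,q\}\le2$. The bounds depend only on $k$, so the learner need not know the signs.

**Differences of maxima.** After negation and an affine substitution, it suffices to treat
$$F(z)=\max_{1\le i\le p}z_i-\sigma(z_0).$$
Its pieces are $z_i-ez_0$ with $e\in\{0,1\}$. Define types using $z_0$ and the functions $z_i-ez_0-u$ and $z_i-ez_0-v$.

Take two comparisons of one type with the same value of $e=\mathbb 1\{z_0\ge0\}$. If one has label $+1$, some function $z_i-ez_0-v$ vanishes at both. Since $z_i-ez_0\le F(z)$ at both, the other also has label $+1$. The label is thus a function of $e$ on each type, and one of $\pm1,\pm z_0$ serves as $P_T$. Lemma 1 applies.

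**First layer of width one.** Here $f=F(\ell(x))$ for an affine $\ell$ and a continuous $F:\mathbb R\to\mathbb R$. Each activation pattern occurs on an interval. Hence $F$ equals affine functions $\lambda_1,\dots,\lambda_N$ on consecutive intervals with breakpoints $t_1<\dots<t_{N-1}$, where $N\le2^{k_1+\dots+k_L}$.

Define types using $\lambda_i(t)-u$, $\lambda_i(t)-v$ and $t-t_i$. On the $i$-th interval, the label is $+1$ exactly when $\lambda_i-v$ vanishes, which the type determines. If the type has $t=t_i$, its label is constant. Otherwise the label can change only across breakpoints, and a signed product of some of the factors $t-t_i$ serves as $P_T$. Lemma 1 bounds the degree by $7N$. ∎

### D. Proof of Theorem 3 and of the converse in Theorem 1

There are finitely many points of bit length at most $B$. On them, any two halfspaces can be written as $\{\ell>0\}$ and $\{\ell'>0\}$, where $\ell,\ell'$ are rational affine functions with $|\ell|,|\ell'|\ge1$.

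Put $\tau(t):=\sigma(t)-\sigma(t-1)$, which equals $\mathbb 1\{t>0\}$ for $|t|\ge1$. Checking the four sign cases gives
$$\mathbb 1\{\ell>0,\ \ell'>0\}=\tfrac12\big[\tau(\ell)+\tau(\ell')-\tau(-\ell\ell')\big].\tag{5}$$
The right side has three positive and three negative units. Their inputs are affine in the $O(d^2)$ monomials of $x$ of degree at most two. Replacing $x$ by these monomials therefore yields exact examples of a target in $\mathcal N_{3,3}\cap\mathcal F(6)$.

The same indicator equals both
$$\max\{1,-\ell,-\ell'\}-\max\{0,-\ell,-\ell'\}\qquad\text{and}\qquad\sigma\big(1-\sigma(-\ell)-\sigma(-\ell')\big).$$
These lie in $\mathcal M_{3,3}$ and $\mathcal F(2,1)$, respectively.

Larger classes contain these targets. Extra units can be set to zero, pieces can be repeated, and extra layers can pass on a nonnegative value unchanged. Rounding a predictor that satisfies (2) gives a classifier of error at most $\varepsilon$. This proves Theorem 3.

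Finally, suppose that $F_{p,q}$ has comparison degree $D<\infty$ for some $p,q\ge3$. Let $m$ be odd, and let $\ell,\ell'$ be sums of two disjoint sets of $m$ variables in $\{\pm1\}$. Apply Definition 1 to (5) with $(u,v)=(0,1)$. For every such $m$, we obtain a polynomial of degree at most $2D$ whose sign is the conjunction of two majorities on $m$ bits. But the least degree of such a polynomial tends to infinity with $m$ [22]; it is $\Omega(\log m)$ [25]. This contradiction completes Theorem 1. ∎

### E. Proof of Theorem 4

For each of the $N=2^k$ activation patterns, freeze the gates. The inputs of the $k$ units and the output then become affine functions of $x$. The signs of these $k2^k$ unit inputs determine the true pattern, as one sees by visiting the units in topological order. Hence $\mathbb 1\{f(x)\ge v\}$ is a Boolean function of $(k+1)2^k$ halfspaces in $(x,v)$.

Run Step 1 of Algorithm 1. By Appendix A, with probability at least $1-\delta/2$ the list misses $f(x)$ on a set of mass at most $\varepsilon/2$. Pad each list with zeros to length $N$.

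From a fresh example $(x,y)$, choose a uniformly random entry $v$ of the list, and form the example $(x,v)$ with label $\mathbb 1\{y\ge v\}$. Learn this concept to error $\varepsilon/(2N)$ with confidence $1-\delta/2$. All $N$ entries are then classified correctly, except on a set of $x$ of mass at most $\varepsilon/2$. Outside the two exceptional sets, the largest entry classified as positive is $f(x)$. This is the reduction.

Statement 1 follows from [2, Theorem 1]. That theorem learns Boolean functions of $r$ halfspaces in $\mathbb R^d$, under any distribution, in time $\mathrm{poly}(2^{\sqrt d(\log d)^{O(r)}},1/\varepsilon,\log(1/\delta))$.

One direction of statement 2 is the reduction. For the other, take $r$ halfspaces on points of bounded bit length. As in Appendix D, $2r$ units compute their indicator bits. A second layer with one unit per accepted bit string then computes any Boolean function of these bits. ∎

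### F. Proof of Theorem 5

Dividing the labels by $R$, assume $R=1$. Let $W$ have rows $w_0^\top,\dots,w_k^\top$, so that $f(x)=F(Wx)$ with $F=F_{p,q}$. Then $\|Wx\|_1\le1$ and $|f(x)|\le1$. Let $D$ be the degree bound of Theorem 1. The letter $K$ denotes constants that depend only on $k$ and may change between occurrences.

For $c\ne c'$ in $[-1,1]$, define
$$\phi(x,c,c'):=\operatorname{sgn}(c-c')\,2^{-D}\big(1,\,x,\,\min\{c,c'\},\,\max\{c,c'\}\big)^{\otimes D}.$$
This vector has norm at most one, and it changes sign when $c$ and $c'$ are swapped.

**Lemma 2 (Margin).** *There is $C_0=C_0(k)$ such that the following holds for every $\Delta\in(0,1/2]$, with $\gamma:=\Delta^{C_0}\le\Delta/2$. Some $\theta^*$ with $\|\theta^*\|\le1$ satisfies $\langle\theta^*,\phi(x,c,c')\rangle\ge\gamma$ whenever $\|x\|\le1$, $|c-f(x)|\le\gamma$ and $|c-c'|>\Delta$.*

*Proof.* Consider the comparisons $(z,u,v)$ for $F$ with $\|z\|_1\le1$, $u,v\in[-1,1]$ and $v-u\ge\Delta/2$. Those of each label form a compact semialgebraic set. Let $\Phi(z,u,v)$ list the $M_0$ monomials of degree at most $D$. Let $\mu(\Delta)$ be the distance from the origin to the convex hull of the vectors $\chi\Phi$.

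This hull is compact. If it contained the origin, some finite convex combination of the vectors $\chi\Phi$ would vanish, contrary to Theorem 1. So $\mu(\Delta)>0$.

The function $\mu$ is nondecreasing. It is semialgebraic by Carathéodory's theorem and the Tarski–Seidenberg theorem. A semialgebraic function on a half-line is bounded by a power of its argument near infinity [7, Proposition 2.6.1]. Applying this to $r\mapsto1/\mu(1/r)$, and using monotonicity for the remaining range, gives $\mu(\Delta)\ge\Delta^{C_1}$ on $(0,1/2]$ for some $C_1=C_1(k)$.

Normalize the point of the hull nearest to the origin. It is the unit coefficient vector of a polynomial $P$ with $\chi P\ge\Delta^{C_1}$ on these comparisons. Each monomial of $(Wx,u,v)$ is a product of $D$ linear functions of $(1,x,u,v)$, each of norm at most one. Hence some $\theta^*$ of norm at most one satisfies
$$\big\langle\theta^*,(1,x,u,v)^{\otimes D}\big\rangle=P(Wx,u,v)/\sqrt{M_0}.$$

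On the unit cube, $P$ is $D\sqrt{M_0}$-Lipschitz in each of $u$ and $v$. Replacing $c$ by $f(x)$ preserves its order relative to $c'$ and leaves a gap of at least $\Delta/2$. Therefore
$$\langle\theta^*,\phi(x,c,c')\rangle\ge\frac{\Delta^{C_1}-D\sqrt{M_0}\,\gamma}{2^D\sqrt{M_0}},$$
which is at least $\gamma$ for large enough $C_0$. ∎

**Estimating polynomials of the clean label.** Let $n$ be a sample size to be chosen. Assume for now that we know numbers $\tilde m_r\in[-1,1]$ with $|\tilde m_r-\mathbb E\zeta^r|\le n^{-1/2}$ for $1\le r\le2N$. Define $H_0:=1$ and
$$H_r(y):=y^r-\sum_{i<r}\binom ri\tilde m_{r-i}H_i(y).$$
With exact moments, induction gives $\mathbb E H_r(t+\zeta)=t^r$. The coefficients of $H_r$ are fixed polynomials in the $\tilde m_i$. Thus, for $|t|\le1$ and $r\le2N$,
$$|\mathbb EH_r(t+\zeta)-t^r|\le Kn^{-1/2},\qquad \mathbb EH_r(t+\zeta)^2\le K.\tag{6}$$
For a polynomial $g(t)=\sum_{r\le2N}g_rt^r$ with vector coefficients, put $\hat g(y):=\sum_rg_rH_r(y)$ and $|g|:=\sum_r\|g_r\|$.

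**Lemma 3 (Updates).** *Let $\Pi$ be the projection onto the centered ball of radius $\Lambda$. For each $\theta$ in this ball and each $x$, let $g_{\theta,x}$ be such a polynomial, with $|g_{\theta,x}|\le A$. Starting from $\theta_1=0$, iterate on fresh examples*
$$\theta_{i+1}=\Pi\big(\theta_i+\eta\,\hat g_{\theta_i,x_i}(y_i)\big),\qquad\eta:=\Lambda/(A\sqrt n).$$
*Let $\bar\theta$ be uniform among $\theta_1,\dots,\theta_n$. Then, for every $\theta^*$ in the ball and a fresh $x$,*
$$\mathbb E\big\langle g_{\bar\theta,x}(f(x)),\,\theta^*-\bar\theta\big\rangle\le KA\Lambda/\sqrt n .$$

*Proof.* Write $G_i:=\hat g_{\theta_i,x_i}(y_i)$. Projection does not increase the distance to $\theta^*$, so
$$2\eta\langle G_i,\theta^*-\theta_i\rangle\le\|\theta_i-\theta^*\|^2-\|\theta_{i+1}-\theta^*\|^2+\eta^2\|G_i\|^2 .$$
By (6), $\mathbb E\|G_i\|^2\le KA^2$. Also by (6), the mean of $G_i$ given $(\theta_i,x_i)$ is within $KA/\sqrt n$ of $g_{\theta_i,x_i}(f(x_i))$. Sum over $i$, take expectations, and use $\|\theta^*-\theta_i\|\le2\Lambda$. ∎

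Set $\Delta:=\sqrt\varepsilon/4$, take $\gamma$ from Lemma 2, and put $\alpha:=\gamma\varepsilon/64$. Define the scales
$$\rho_1:=1,\qquad \rho_{l+1}:=\frac{\alpha}{2N^2}\Big(\frac{\rho_l}{2}\Big)^N,\qquad\rho:=\rho_{N+1}.$$
All these quantities are at least $\varepsilon^K$.

**Stage 1: the list.** Let $\psi(x,t):=(t^rx^{\otimes(N-r)})_{0\le r<N}$ and $Q_\beta(x,t):=t^N+\langle\beta,\psi(x,t)\rangle$. The pieces of $f$ have the form $a_s^\top x$ with $\|a_s\|\le1$. Expanding $\prod_s(t-a_s^\top x)$ gives $\beta^*$ with $\|\beta^*\|\le2^N$ and $Q_{\beta^*}(x,f(x))=0$.

Apply Lemma 3 with $\Lambda=2^N$ and $g_{\beta,x}(t)=-Q_\beta(x,t)\psi(x,t)$, for which $A\le K$. Since $\langle g_{\beta,x}(f(x)),\beta^*-\beta\rangle=Q_\beta(x,f(x))^2$, we get
$$\mathbb E\,Q_{\bar\beta}(x,f(x))^2\le K/\sqrt n .$$
Call $x$ *good* if $|Q_{\bar\beta}(x,f(x))|\le(\rho/2)^N$. By Markov's inequality, the probability over $\bar\beta$ and $x$ that $x$ is not good is
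$$\pi\le K(2/\rho)^{2N}/\sqrt n.\tag{7}$$

Compute the real parts of the $N$ complex roots of $Q_{\bar\beta}(x,\cdot)$ to accuracy $\rho/2$, and clip them to $[-1,1]$. The polynomial is monic, so for good $x$ one of these numbers is within $\rho$ of $f(x)$.

Next thin this multiset. While it has $l\ge2$ elements and two of them are less than $\rho_l$ apart, delete one of the two. The result $\mathcal L(x)$ has some size $l\ge1$, and its elements are at least $\rho_l$ apart. For good $x$, the element $c^*$ nearest to $f(x)$ satisfies
$$|c^*-f(x)|\le\rho_{l+1}+\dots+\rho_{N+1}\le2\rho_{l+1}\le\gamma .$$

For $c\in\mathcal L(x)$, let
$$I_c(t):=\prod_{c'\in\mathcal L(x)\setminus\{c\}}\frac{t-c'}{c-c'}$$
be its Lagrange polynomial. Its coefficients have absolute sum at most $(2/\rho)^N$, and $|I_c'|\le N(2/\rho_l)^N$ on $[-1,1]$. Hence, for good $x$,
$$\sum_{c\in\mathcal L(x)}\big|I_c(f(x))-\mathbb 1\{c=c^*\}\big|\le N^2(2/\rho_l)^N\cdot2\rho_{l+1}=\alpha.\tag{8}$$

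**Stage 2: the comparisons.** Say that $\theta$ *accepts* $c\in\mathcal L(x)$ if $\langle\theta,\phi(x,c,c')\rangle>0$ for all $c'\in\mathcal L(x)$ with $|c-c'|>\Delta$. By antisymmetry, any two accepted elements are within $\Delta$ of each other. Let $h_\theta(x)$ be the smallest accepted element, or $0$ if there is none.

Put $b_c:=0$ if $c$ is accepted. Otherwise put $b_c:=\phi(x,c,c')$ for the smallest violating $c'$. In both cases $\langle\theta,b_c\rangle\le0$. Conditionally on Stage 1, apply Lemma 3 with
$$g_{\theta,x}(t):=\sum_{c\in\mathcal L(x)}I_c(t)\,b_c,\qquad \Lambda=1,\qquad A=N(2/\rho)^N .$$
For good $x$, Lemma 2 and (8) give
$$\langle g_{\theta,x}(f(x)),\theta^*-\theta\rangle\ge\gamma\,\mathbb 1\{c^*\text{ is not accepted}\}-2\alpha .$$
For any other $x$, the left side is at least $-2A$. Therefore
$$\gamma\,\mathbb P\big(x\text{ is good and }\bar\theta\text{ does not accept }c^*\big)\le2\alpha+2A\pi+KA/\sqrt n .$$

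If $x$ is good and $c^*$ is accepted, then $|h_{\bar\theta}(x)-f(x)|\le\Delta+\gamma\le2\Delta$. In every case the error is at most $2$. Together with (7), this yields
$$\mathbb E\big[(h_{\bar\theta}(x)-f(x))^2\big]\le4\Delta^2+\frac{8\alpha}{\gamma}+\frac{KA(2/\rho)^{2N}}{\gamma\sqrt n}.$$
The first two terms sum to $3\varepsilon/8$. Some $n\le\varepsilon^{-K}$ makes the total at most $\varepsilon/2$.

**Unknown moments.** The first $2N$ moments of $\zeta$ lie in $[-1,1]$. Run both stages for every point of a grid in $[-1,1]^{2N}$ with spacing at most $n^{-1/2}$. This gives $J\le(4\sqrt n)^{2N}$ predictors with values in $[-1,1]$. The run at the grid point nearest to the true moments has expected risk at most $\varepsilon/2$.

On $n'$ further examples, select the predictor with the least average of $h(x)^2-2yh(x)$. This variable has mean $\mathbb E(h-f)^2-\mathbb Ef^2$ and variance at most $K$. The largest of the $J$ deviations from the mean thus has expectation at most $\sqrt{KJ/n'}$. With $n'=\lceil16KJ/\varepsilon^2\rceil$, the selected predictor has expected risk at most $\varepsilon$.

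**Running time.** Every iterate is a linear combination of polynomially many tensors built from the examples. Their inner products are computed from the numbers $x_i^\top x_j$ and the list entries, so no tensor is formed explicitly. Each root computation concerns a monic polynomial of constant degree with bounded coefficients, and takes $\mathrm{poly}(1/\rho)$ operations. Training and evaluation therefore take $d\,\varepsilon^{-C_k}$ operations. ∎
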